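# Growth Exponents of Product Systems and Permissive Supervisors in Bounded Synthesis for Stochastic Discrete Event Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In bounded synthesis of supervisors for a stochastic discrete event system (SDES), a larger bound $K$ gives a less conservative supervisor and a larger state space. We ask how fast the state space can grow with $K$ when the SDES and a complete universal co-Büchi automaton are fixed. First, we show that the number of reachable product states is bounded, linear, or at least quadratic in $K$. Next, we show that its possible growth exponents are exactly $0$, $1$, and the real numbers $\alpha\ge2$ that are upper limits of computable sequences of rationals. Both results also hold for the reachable set under the maximally permissive supervisor, provided that the initial state is winning for some $K$. Every such $\alpha\ge 2$ occurs for one three-state SDES and a suitable automaton for $\mathbf{GF}r$, even after the closed loop is minimized. Finally, we show that linear growth is decidable and quadratic growth is undecidable. We illustrate the results by a supervisor that needs $\Theta(K^{1+\sqrt2})$ states.

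## I. Introduction

A supervisor controls a discrete event system by forbidding some of its controllable events [1]. When the objective is a linear temporal logic (LTL) formula, bounded synthesis [2], [3] turns it into a safety condition. The formula is translated into a universal co-Büchi automaton $B$, and each run is allowed at most $K$ visits to the accepting states. A subset construction with counters then gives a deterministic safety automaton $det(B,K)$.

In [4], Oura, Ushio, and Sakakibara applied this method to stochastic discrete event systems (SDESs). They computed and learned a value function on the product of the SDES and $det(B,K)$. From it they obtained a supervisor that is maximally permissive when the initial state is winning, where permissiveness is measured by the *number of reachable product states*. In their setting, $K$ is a design parameter that trades size against conservativeness, so it is meaningful to increase $K$ even after a winning supervisor has been found.

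They gave a rough worst-case estimate of the size by a power of $K$. This leaves a natural question. *For a fixed system and automaton, which powers of $K$ can occur as the size of the product and as the permissiveness of the supervisor, and can the power be computed?*

The counters evolve by max-plus matrices, so the closest earlier results concern weighted automata. In [5], finitely generated semigroups of such matrices were shown to have polynomial growth. In [6], min-plus automata were constructed whose values grow like any prescribed root of the input length. In [7], the longest word of value at most $K$ in a max-plus automaton was shown to have length $\Theta(K^\alpha)$ for a computable *rational* $\alpha$, whenever this length is finite for all $K$. Comparison of two weighted automata is undecidable [8], [9]. Recently, in [10], determinizability of min-plus automata was shown to be decidable.

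However, these results do not determine how many counter vectors are reachable. To our knowledge, the possible growth exponents of this number have not been studied. In this paper, we determine them by the following ideas.

1. We let the automaton act on lines of counter vectors. If a line obtained by pumping has infinitely many images, the growth is at least quadratic. Otherwise, all reachable vectors stay near finitely many lines.
2. We simulate a counter machine by the technique of [9], inside a window that widens very slowly, as in [6] and [10, Example 1]. The window keeps the number of states spent on the simulation, including all incorrect simulations, within $O(K^2)$. The outcome of the simulation then controls the number of further states.

The contributions are the following. Statements about the permissive supervisor assume that the initial state is winning for some $K$.

1. The product size and the permissiveness are each $\Theta(1)$, $\Theta(K)$, or $\Omega(K^2)$ (Theorem 1).
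2. Their growth exponents are exactly $0$, $1$, and the finite upper limits $\alpha\ge2$ of computable rational sequences (Theorem 2). In contrast to [7], an exponent can be irrational or uncomputable.
3. Using [10], one can decide which of the three cases holds. Whether the growth is exactly quadratic is undecidable (Theorem 3).

The gap between $1$ and $2$ is analogous to Bergman's gap theorem for algebras [11], and the characterization by computability is in the spirit of [12]. The automata that realize unusual exponents are built for that purpose. We make no claim about the output of any particular LTL translator.

Section II recalls SDESs and automata, and Section III formulates the problem. Section IV proves the gap. Section V constructs automata with prescribed growth. Section VI characterizes the exponents and treats decidability. Section VII gives examples.

## II. Preliminaries

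**Notations.** We write $\mathbb N=\{1,2,\dots\}$ and $\mathbb N_0=\mathbb N\cup\{0\}$. The expression $[x\in A]$ is $1$ if $x\in A$ and $0$ otherwise. The *growth exponent* of a function $f$ is
$$\deg f=\limsup_{K\to\infty}\frac{\log f(K)}{\log K}.$$
Constants in $O$, $\Omega$, and $\Theta$ may depend on the system and the automaton.

### A. Labeled Stochastic Discrete Event Systems

As in [4], an SDES is a tuple $D=(S,E,P_T,P_E,s^I,AP,L)$. It has a finite state set $S$, an initial state $s^I$, a finite set $E$ of controllable and uncontrollable events, and a labeling $L:S\to2^{AP}$. Every state has an enabled event. We call $s'$ an *$e$-successor* of $s$ if $P_T(s'|s,e)>0$.

A *control pattern* at $s$ is a nonempty set of enabled events that contains all enabled uncontrollable events. Under a control pattern, $P_E$ gives positive probability exactly to its members. Everything below depends only on which probabilities are positive, and algorithms receive this finite information as input.

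### B. Automata and Counter Functions

An automaton is a tuple $A=(X,\Sigma,\delta,x^I,Acc)$ with finite $X$ and $\Sigma$ and with $\delta:X\times\Sigma\to2^X$. We extend $\delta$ to sets and words. As a universal co-Büchi automaton (cBA), it accepts an infinite word if every infinite run on the word visits $Acc$ finitely often. Following [4], it is *complete* if every infinite word has a run. Individual runs may die. A cBA for an LTL formula accepts exactly its models. The formula $\mathbf{GF}r$ states that $r$ holds infinitely often.

**Definition 1 (Counter function).** A counter function is a map $F:X\to\mathbb N_0\cup\{-\infty\}$. Its support $\operatorname{supp}F$ is the set on which it is finite. A letter acts by
$$(F\cdot\sigma)(x')=\max\{F(x)+[x'\in Acc] \mid x\in X,\ x'\in\delta(x,\sigma)\},$$
where $\max\emptyset=-\infty$. The initial function $F^I$ has support $\{x^I\}$ and value $[x^I\in Acc]$. We write $0_Y$ for the function with support $Y$ and value $0$ on $Y$.

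The value $-\infty$ is written $-1$ in [4]. The action is monotone and commutes with adding a constant. Thus, if $F$ and $F'$ have the same support and $\|\cdot\|$ is the maximum norm on the support, then
$$\max(F\cdot w)\le\max F+|w|,\qquad \|F\cdot w-F'\cdot w\|\le\|F-F'\|. \tag{1}$$

The *safe* states of $det(A,K)$ are the counter functions with $\max F\le K$. Its transition on $\sigma$ leads from $F$ to $F\cdot\sigma$ if the latter is safe, and to an unsafe sink otherwise. We denote by $n_A(K)$ the number of its safe states reachable from $F^I$.

### C. Product Stochastic Discrete Event Systems

Throughout, $B$ is a complete cBA over $2^{AP}$. The product $D\otimes det(B,K)$ starts at $(s^I,F^I\cdot L(s^I))$. When $D$ moves from $s$ to $s'$, the product moves from $(s,F)$ to $(s',F\cdot L(s'))$, or becomes unsafe forever if a counter exceeds $K$. The label of the entered state is read, as in [4, Example 1].

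## III. Supervised Systems and Their Sizes

The *winning region* $W_K$ consists of the product states from which some supervisor keeps the path safe with probability $1$. By [4, Lemma 1], this is the same as keeping every path safe. As in any finite safety game, $W_K$ does not change if supervisors may depend on the whole history.

On $W_K$, the permissive supervisor $SV_K^*$ of [4] enables exactly those events all of whose successors lie in $W_K$. We call the pair $(D,B)$ *winning* if the initial product state lies in $W_K$ for some $K$, and hence for all larger $K$.

**Definition 2 (Sizes).** Let $N(K)$ be the number of reachable safe states of $D\otimes det(B,K)$. For a winning pair and large $K$, we also define the following.

- $N^*(K)$ is the number of product states reachable under $SV_K^*$. This is the measure of permissiveness in [4].
- $M(K)$ is the least number of states of a deterministic partial automaton generating the finite paths of $D$ under $SV_K^*$, written as words over $E\times S$.

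We have
$$M(K)\le N^*(K)\le N(K)\le|S|(K+2)^{|X|}.$$
Any supervisor with the same closed-loop paths as $SV_K^*$ needs at least $M(K)/|S|$ memory states.

The following lemma removes the system and the supervisor from the counting problem.

**Lemma 1.** From $(D,B)$ one can compute an automaton $A$ such that $n_A(K)-2\le N(K)\le n_A(K)$ for $K\ge1$. If the pair is winning, one can also compute an automaton $A'$ such that, for some constant $\kappa$ and all large $K$,
$$n_{A'}(K-\kappa-1)-2\le N^*(K)\le n_{A'}(K).$$

*Proof.* Let $A$ have alphabet $S$ and states $(s,x)\in S\times X$, accepting when $x$ is accepting. If $s'$ is a successor of $s$, the letter $s'$ leads from $(s,x)$ to all $(s',x')$ with $x'\in\delta(x,L(s'))$. Add an initial copy of $x^I$ that reads only $s^I$, in the same way. Since $B$ is complete, the reachable safe counter functions of $A$, apart from the initial one and the one with empty support, correspond bijectively to the reachable safe product states.

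Let $\mathcal W$ be the set of pairs $(s,Y)$ such that $(s,0_Y)\in W_\kappa$ for some $\kappa$. It is finite, so one $\kappa$ serves for all its members. Monotonicity and (1) give
$$(s,F)\in W_K\ \Rightarrow\ (s,\operatorname{supp}F)\in\mathcal W, \tag{2}$$
$$(s,\operatorname{supp}F)\in\mathcal W\text{ and }\max F\le K-\kappa\ \Rightarrow\ (s,F)\in W_K. \tag{3}$$

Form a graph on $\mathcal W$ by keeping the moves $(s,Y)\to(s',\delta(Y,L(s')))$ of those events all of whose moves from $(s,Y)$ stay in $\mathcal W$. Build $A'$ from this graph as $A$ was built from $D$. By (2), every path under $SV^*_K$ follows the graph. By (3), every path of the graph whose counters stay at most $K-\kappa-1$ is allowed by $SV^*_K$. This proves the inequalities.

It remains to compute $\mathcal W$. Consider the $\omega$-regular game from $s$ in which the supervisor must ensure, on every path, that all runs from $Y$ visit $Acc$ finitely often. Such games are decidable, and the winner has a finite-memory strategy [13]. If $(s,Y)\in\mathcal W$, the supervisor wins. Conversely, under a winning finite-memory strategy, the product of the closed loop and $B$ has no reachable cycle through $Acc$. The visits are then bounded, so $(s,Y)\in\mathcal W$. This is the completeness argument of [2], [3]. ∎

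## IV. Gap between Linear and Quadratic Growth

In this section, $A$ is an arbitrary automaton with $n$ states. We first extend the action of letters to lines of counter functions. We then relate the number of images of a line to the growth of $n_A$.

### A. Rays and Orbits

**Definition 3 (Ray).** A ray is a pair $(G,d)$ of a counter function $G$ and a *slope* $d:\operatorname{supp}G\to\mathbb N_0$. It is *pumpable* if $d\ne0$ and each $G+jd$ with $j\in\mathbb N_0$ equals $F^I\cdot w$ for a word $w$ of length $O(j+1)$.

A letter $\sigma$ maps $(G,d)$ to a ray $(G_\sigma,d_\sigma)$ with support $\delta(\operatorname{supp}G,\sigma)$. The pair $(d_\sigma(x'),G_\sigma(x'))$ is the lexicographic maximum of
$$\bigl(d(x),\ G(x)+[x'\in Acc]\bigr)$$
over all $x\in\operatorname{supp}G$ with $x'\in\delta(x,\sigma)$. Iterating defines $(G_w,d_w)$ for a word $w$. The following properties hold.

- **(R1)** The values of $d_w$ are values of $d$, so only finitely many slopes occur. With $Z=\{x\mid d(x)>0\}$, we have $d_w(x)>0$ if and only if $x\in\delta(Z,w)$. Moreover, $0\le G_w\le\max G+|w|$ on the support.
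- **(R2)** If $j\ge\max G$, then $(G+jd)\cdot\sigma=G_\sigma+jd_\sigma$. Indeed, $d(x)>d(y)$ then implies $G(x)+jd(x)\ge G(y)+jd(y)$.
- **(R3)** If $(G',d)$ is a ray with $G'=G+id$ for an integer $i$, then $G'_\sigma=G_\sigma+id_\sigma$. Indeed, the shift preserves all lexicographic comparisons.

We call two rays related as in (R3) *equivalent*. By (R3), letters act on equivalence classes.

**Definition 4 (Orbit).** The orbit of $(G,d)$ is the set of equivalence classes of the rays $(G_w,d_w)$ with $d_w\ne0$.

By (R1), if $d_w\neq0$, then $d_u\ne0$ for every prefix $u$ of $w$.

### B. Properties between Orbits and Growth

**Lemma 2.** If a pumpable ray has an infinite orbit, then $n_A(K)=\Omega(K^2)$.

*Proof.* If words of some length yield no new class, then longer words yield none either. Hence words of length at most $t$ yield at least $t$ classes. By (R1), $\Omega(t)$ of these classes have the same support and slope. Choose one such word $w$ for each of them. By (R1) and (R2),
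$$(G+jd)\cdot w=G_w+jd_w\qquad\text{for }\ \max G+t\le j\le\max G+2t.$$
These $\Omega(t^2)$ functions are distinct, because the common slope is nonzero and the classes differ. Each is reached from $F^I$ by a word of length $O(t)$. By (1), all counters along that word are $O(t)$. Since $n_A$ is nondecreasing, the claim follows. ∎

**Lemma 3.** Let $(G,d)$ have support $Y$, nonzero slope, and a finite orbit. There is a constant $C$ such that, whenever $d_w\neq0$,
$$\|0_Y\cdot w-jd_w\|\le C\quad\text{for some }j\in\mathbb N_0.$$

*Proof.* Choose a representative ray of each class, and let $C'$ bound the entries of their counter functions. For $d_w\ne0$, write $G_w=H_w+i_wd_w$, where $(H_w,d_w)$ is the representative. At a state of positive slope, $G_w\ge0$ gives $i_w\ge-C'$.

Put $J=2C'$. Then $G_w+Jd_w=H_w+(i_w+J)d_w$ with $i_w+J\ge\max H_w$. By (R2) and (R3),
$$(G_w+Jd_w)\cdot\sigma=G_{w\sigma}+Jd_{w\sigma}.$$
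Induction on $w$ now gives $(G+Jd)\cdot w=H_w+(i_w+J)d_w$ whenever $d_w\neq0$. By (1), the claim holds with $C=C'+\max(G+Jd)$. ∎

We next show that finitely many pumpable rays account for all large counters. Let $C_1=2^nn^n$ and $\operatorname{high}F=\{x\mid F(x)>C_1\}$.

**Lemma 4.** One can compute a finite set $\mathcal R$ of pumpable rays with the following property. For every $F=F^I\cdot w$ with $\operatorname{high}F\ne\emptyset$, some $(G,d)\in\mathcal R$ has the same support as $F$ and satisfies $d>0$ on $\operatorname{high}F$.

*Proof.* Run the counter construction with all entries truncated at $C_1+1$. This finds every pair $(Y,Z)=(\operatorname{supp}F,\operatorname{high}F)$ that occurs, together with a witnessing word $w$. We construct one ray for each pair with $Z\neq\emptyset$.

For each $x\in Z$, choose a run $\pi_x$ on $w$ that ends in $x$ and has more than $C_1$ accepting visits. The *profile* of a position of $w$ consists of the current support and the current states of all chosen runs. There are at most $C_1$ profiles. Hence two accepting positions of $\pi_x$ have the same profile. Let $v_x$ be the factor of $w$ between them.

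For every $x\in Z$, insert $v_x^j$ at the first of these two positions, and call the resulting word $w_j$. Each inserted factor returns the support and all chosen runs to where they were. Thus $F_j=F^I\cdot w_j$ has support $Y$ and satisfies $F_j\ge j$ on $Z$, while $|w_j|\le|w|(1+nj)$.

Fix a word $v$ and two states. By Parikh's theorem [14], the pairs $(j,k)$ for which some run on $v^j$ between these states makes $k$ accepting visits form an effectively semilinear set. The entries of $F_j$ are obtained from such sets by sums and maxima. Hence the set $\{(j,F_j)\mid j\in\mathbb N_0\}\subseteq\mathbb N_0\times\mathbb N_0^Y$ is definable in Presburger arithmetic, and so it is effectively semilinear [15].

Being infinite, this set contains $\{(j_0,G)+i(p,d)\mid i\in\mathbb N_0\}$ for a nonzero nonnegative vector $(p,d)$. Since it is the graph of a function, $p>0$. Then $F_{j_0+ip}=G+id$, so $d>0$ on $Z$ and $(G,d)$ is pumpable. ∎

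**Theorem 1.** For every automaton $A$, the function $n_A$ is $\Theta(1)$, $\Theta(K)$, or $\Omega(K^2)$. The first case holds if and only if $\mathcal R=\emptyset$, and the last if and only if some ray in $\mathcal R$ has an infinite orbit. The same three alternatives hold for $N$ for every pair $(D,B)$, and for $N^*$ for every winning pair.

*Proof.* If $\mathcal R=\emptyset$, all counters are at most $C_1$, so $n_A$ is bounded. Otherwise the counters are unbounded. The maximum rises by at most one per letter, so each of the values $1,\dots,K$ is attained before $K$ is exceeded. Hence $n_A(K)\ge K$.

By Lemma 2, it remains to prove $n_A(K)=O(K)$ when all rays in $\mathcal R$ have finite orbits. Let $C_2$ be an integer that serves in Lemma 3 for all of them, and put $C_0=C_1+C_2+1$.

Consider a word $w$ with $\max(F^I\cdot w)>C_0$. Write $w=uv$, where $u$ is one letter longer than the longest prefix whose counter function has maximum at most $C_0$. Put $F=F^I\cdot u$ and $Y=\operatorname{supp}F$. Then
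$$\max F=C_0+1,\qquad \max(F\cdot v')>C_0\ \text{ for every prefix }v'\text{ of }v. \tag{4}$$
Take $(G,d)\in\mathcal R$ for $F$ by Lemma 4, and let $Z=\{x\mid d(x)>0\}$.

We claim that $d_v\ne0$. Otherwise, let $v'\sigma$ be the shortest prefix of $v$ with $d_{v'\sigma}=0$. By (R1), no run from $Z$ survives $v'\sigma$. So any run from $Y$ that survives $v'\sigma$ starts outside $Z$, where $F\le C_1$. After $v'$, it is in a state $x\notin\delta(Z,v')$, so $d_{v'}(x)=0$. By Lemma 3, it makes at most $C_2$ accepting visits while reading $v'$. Thus $\max(F\cdot v'\sigma)\le C_1+C_2+1=C_0$, contrary to (4).

Lemma 3 and (1) now give
$$\|F^I\cdot w-jd_v\|\le C_0+1+C_2$$
for some $j\in\mathbb N_0$. There are finitely many slopes $d_v$, and $\max(F^I\cdot w)\le K$ forces $j\le K+O(1)$. Only finitely many counter functions have maximum at most $C_0$. Therefore $n_A(K)=O(K)$.

The statements on $N$ and $N^*$ follow from Lemma 1. ∎

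## V. Construction of Automata with Prescribed Growth

We fix an SDES $D_0$ with $AP=\{a,r\}$ and three states $s_0,s_1,s_r$, labeled by $\emptyset,\{a\},\{r\}$. Its initial state is $s_r$. Three controllable events $e_0,e_1,e_r$ are enabled everywhere and lead to $s_0,s_1,s_r$, respectively. The events of a control pattern are equally likely. We regard the letters $\emptyset$ and $\{a\}$ as the bits $0$ and $1$.

### A. Programs without Tests

**Definition 5 (Program).** A program consists of finitely many registers over $\mathbb N_0$, initially $0$, and a finite directed graph of locations with an initial location. Each edge carries a finite sequence of assignments $z:=\min(\cdots)$. Each minimum is over a nonempty list of terms $0$, $z'$, or $z'+1$, where $z'$ is a register. Any outgoing edge may be taken. A *configuration* is a location together with the register values. We denote by $b(t)$ the number of configurations reachable with at most $t$ edges.

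**Lemma 5.** From a program one can compute a complete cBA $B$ for $\mathbf{GF}r$ such that $(D_0,B)$ is winning and, for a constant $c$ and all large $K$,
$$c^{-1}K\,b(\lfloor K/c\rfloor)\le M(K)\le N^*(K)=N(K)\le cK\,b(K).$$

*Proof.* Add a register $z_0$ that is never assigned, and use it for the term $0$. At each location, add an empty self-loop and, for every register $z$, a terminal edge called *probe $z$*. Replace the outgoing edges of each location by a binary decision tree followed by chains. In the refined graph, each *step* reads one bit and executes at most one assignment or probe. Both bits are always possible, and each edge takes between $1$ and $c_0$ steps for a constant $c_0$.

The states of $B$ are $x^I$, $x_0$, $x_1$, and the triples $(q,z,i)$, where $q$ is a refined location, $z$ is a register, and $i\in\{0,1\}$. The accepting states are $x_1$ and the triples with $i=1$. The transitions are as follows.

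- The state $x_0$ loops on every letter, and $x_1$ loops on both bits.
- From $x^I$ on any letter, and from $x_0$ on a letter containing $r$, there are transitions to $x_0$ and to all $(q^I,z,0)$, where $q^I$ is the initial location. We call this a *restart*. No other state can read a letter containing $r$.
- Let a bit cause a step from $q$ to $q'$ that is not a probe. Regard every unchanged register as assigned to itself. For each term $z'$ in the expression for $z$, the states $(q,z',\cdot)$ move to $(q',z,1)$. For each term $z'+1$, they move to $(q',z,0)$.
- If the step from $q$ is probe $z$, the states $(q,z,\cdot)$ move to $x_1$, and the other triples have no transition.

Suppose that $T$ steps, none of them a probe, have been taken since the last restart, and that $q$ is the current location. By induction, the support of the counter function $F$ consists of $x_0$ and triples with location $q$, and
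$$\max_{i}F(q,z,i)=T-z\quad\text{for every register }z. \tag{5}$$
On the right, $z$ denotes the current value. In particular, $\max F=T$.

The automaton is complete because of $x_0$. If $r$ occurs infinitely often, every infinite run stays in $x_0$ after the first letter. Otherwise, after the last restart, either the run following $z_0$ is accepting at every step, or a probe sends a run into $x_1$ forever. Thus $B$ is a cBA for $\mathbf{GF}r$. The event $e_r$ resets all counters, so every safe product state is winning and $N^*=N$.

For the upper bound, consider a reachable safe $F$. Before a probe, it is determined by $T\le K$, a configuration of the original program reached within $K$ edges, and at most $c_0$ subsequent bits. After a probe, it is determined by $F(x_1)\le K$. Hence $N(K)=O(Kb(K))$.

For the lower bound, put $t=\lfloor K/(3c_0)\rfloor\ge1$. Some location is reached within $t$ edges with $\Omega(b(t))$ different register valuations. Append $0,1,\dots,t$ empty loops to one path for each valuation. This gives $\Omega(t\,b(t))$ closed-loop paths with different pairs of $T$ and valuation, and $T\le K-c_0$ for all of them.

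Continue such a path by the bits that select probe $z$, followed by zeros. By (5), $SV^*_K$ allows exactly $K-T+z$ further steps. The allowed continuations therefore determine $T$, by taking $z=z_0$, and then every register. So these paths lead to different states in any deterministic automaton for the closed loop. ∎

### B. Simulation of Counter Machines

**Definition 6 (Emitter).** An emitter is a deterministic counter machine that starts with all $\nu$ counters at zero and runs forever. An instruction increments a counter, or tests a counter and decrements it if it is positive, or emits a signal. Let $\tau_k$ be the step at which the $k$-th signal is emitted, with $\tau_k=\infty$ if there is none. Put
$$U(k)=\tau_1+\dots+\tau_k,\qquad g(h)=\max\{k\in\mathbb N_0\mid U(k)\le h\}.$$

Since $\tau_k$ is nondecreasing, $U(ck)\ge cU(k)$ for $c\in\mathbb N$. Taking $k=g(h)+1$ gives
$$1+g(ch)\le c\,(1+g(h)). \tag{6}$$

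A program cannot test a counter. Following the idea of [9], we allow both branches of a test and penalize the wrong one. The *checker* of an emitter has the instructions as locations. It has integer variables $u,v,\ell$ and $c_i^+,c_i^-$ for $1\le i\le\nu$, all initially $0$. Its edges are as follows.

| Edge | Assignments, in order |
|---|---|
| increment of counter $i$ | $c_i^+:=c_i^++1$; $c_i^-:=c_i^--1$ |
| zero branch for counter $i$ | $v:=\min(v,c_i^-)$ |
| positive branch for counter $i$ | $c_i^+:=c_i^+-1$; $c_i^-:=c_i^-+1$; $v:=\min(v,c_i^+)$ |
| emission | $\ell:=\ell+1$ |
| new round | $u:=\min(v+1,\ell)$; $v:=u$; all $c_i^\pm:=u$; $\ell:=0$ |

A new round may be started from any location and leads to the initial instruction.

**Lemma 6.** Every path of the checker that reaches $u\ge k$ has at least $U(k)$ edges. If $U(k)<\infty$, some path with at most $2U(k)$ edges ends with $u=k$.

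*Proof.* Within a round, $u$ is constant and $v$ does not increase. Up to the first wrong branch, $c_i^+-u=u-c_i^-$ is the true value of counter $i$, and $v=u$. The first wrong branch makes $v<u$.

Hence the end of a round raises $u$ by at most one. It raises $u$ from $j-1$ to $j$ only if the round has no wrong branch and contains at least $j$ emissions. Such a round has at least $\tau_j$ edges. Summing over $j=1,\dots,k$ proves the first claim.

For the second, simulate the emitter correctly for $\tau_j$ steps in round $j$. This takes $U(k)+k\le2U(k)$ edges. ∎

### C. Three-Phase Program

Fix an emitter and $m\in\mathbb N$, and put $\mu=2\nu+5$. We construct a program with registers $h$, $y_1,\dots,y_{\mu-1}$, and $o_1,\dots,o_m$.

**Phase 1** raises the ceiling $h$ slowly. It has one location with the following loops.

- Loop $1$: $y_1:=\min(y_1+1,h)$.
- Loop $i$, for $2\le i<\mu$: $y_i:=\min(y_i+1,y_{i-1})$; $y_{i-1}:=0$.
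- Loop $\mu$: $h:=y_{\mu-1}+1$; all $y_i:=0$.

**Lemma 7.** After $t\geq1$ edges of Phase 1, we have $y_i\le h=O(t^{1/\mu})$ for all $i$. Every value $h=H\ge1$ can be reached with $O(H^\mu)$ edges.

*Proof.* Each loop preserves $y_i\le h$. Consider
$$\Phi=\sum_{i=1}^{\mu-1}\binom{y_i+i-1}{i}+\binom{h+\mu-2}{\mu},$$
which is initially $0$. Loop $1$ raises $\Phi$ by at most one.

The other loops do not raise $\Phi$. If loop $i$ raises $y_i$ from $k-1$ to $k$, the gain is $\binom{k+i-2}{i-1}$. In this case $y_{i-1}\ge k$, so resetting $y_{i-1}$ loses at least as much. Loop $\mu$ raises $h$ only if $y_{\mu-1}=h$, and then the gain $\binom{h+\mu-2}{\mu-1}$ is lost by resetting $y_{\mu-1}$. Thus $\Phi\le t$, which gives $h=O(t^{1/\mu})$.

Conversely, suppose that $h\ge k\ge1$ and $y_1=\dots=y_i=0$. We can raise $y_i$ to $k$ with $O(k^i)$ edges, leaving the lower registers at zero. For $i=1$, take loop $1$ exactly $k$ times. For $i>1$, raise $y_{i-1}$ to $k$ and take loop $i$, and do this $k$ times. Hence $h$ can be raised from $k$ to $k+1$ with $O(k^{\mu-1})$ edges. One edge raises it from $0$ to $1$. ∎

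**Phase 2** is entered by an edge that sets all $y_i$ to $0$. It runs the checker below the ceiling $h$, which is no longer changed.

Let $f$ count the edges taken in this phase. For each checker variable $x$, we store $\hat x=x+f$. These $2\nu+4=\mu-1$ quantities, including $f$, occupy the registers $y_i$. Each checker edge first adds $1$ to all of them, except to the variable that it decrements, if any. It then performs its remaining assignments on the stored values, with $\ell:=0$ replaced by $\hat\ell:=f$. All assignments now have the form allowed in Definition 5.

Finally, we add the term $h$ to every minimum in this phase. Since $\min(\min(z,h)+1,h)=\min(z+1,h)$, each register then holds the minimum of $h$ and its untruncated value.

**Phase 3** is entered from any location of Phase 2 by setting $o_j:=\min(f,\hat u)$ for all $j$. It has one location with three kinds of loops.

- (a) For each $j$, a loop $o_j:=\min(o_j+1,\hat u)$.
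- (b) One loop that performs $z:=\min(z+1,h)$ for all $z\in\{\hat u,o_1,\dots,o_m\}$.
- (c) For each of the $\mu-2$ registers $y_i$ other than $\hat u$, a loop $y_i:=0$ and a loop $y_i:=\min(y_i+1,h)$.

**Proposition 1.** From an emitter with $\nu$ counters and $m\in\mathbb N$, one can compute a complete cBA $B$ for $\mathbf{GF}r$ such that $(D_0,B)$ is winning and each of $N$, $N^*$, and $M$ is
$$\Theta\Bigl(K^2\bigl(1+g(K^{1/\mu})\bigr)^m\Bigr),\qquad \mu=2\nu+5.$$

*Proof.* By Lemma 5 and (6), it suffices to show that the three-phase program satisfies
$$b(t)=\Theta\bigl(t\,(1+g(t^{1/\mu}))^m\bigr). \tag{7}$$

Suppose that $\hat u-o_j=k\ge1$ on entering Phase 3. The untruncated values then satisfy $f<h$ and $u\ge k$. Lemma 6 gives $U(k)\le f<h$, so $k\le g(h)$. The loops of Phase 3 preserve
$$0\le\hat u-o_j\le g(h).$$
Before Phase 3, all $o_j$ are zero. In all phases, the $\mu$ registers $h,y_1,\dots,y_{\mu-1}$ are at most $h$, which is $O(t^{1/\mu})$ by Lemma 7. Together with (6), this gives the upper bound in (7).

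For the lower bound, let $H\in\mathbb N$ and $k=g(H)$, so that $k\le U(k)\le H$. Use Phase 1 to reach any $h\in[4H,5H]$. By Lemma 6, at most $2H$ edges of Phase 2 give $\hat u=f+k\le3H$, and neither $f$ nor $\hat u$ is truncated. On entering Phase 3, all differences $\hat u-o_j$ equal $k$.

Use (b) to move $\hat u$ to any value in $[3H,4H]$. Use (a) to give the $m$ differences arbitrary values in $[0,k]$. Use (c) to give the remaining $\mu-2$ registers arbitrary values in $[0,H]$. We reach at least $H^\mu(1+k)^m$ configurations with $O(H^\mu)$ edges. By (6), the lower bound in (7) follows. ∎

## VI. Characterization and Computation of Growth Exponents

### A. Possible Exponents

We first construct emitters with a prescribed rate. We use the fact that counter machines can compute every computable function [16].

**Lemma 8.** For every computable sequence of rationals $\beta_i\ge1$, there is an emitter for which $\log(1+g(h))/\log h$ has the same upper and lower limits as $1/(1+\beta_i)$.

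*Proof.* Take a counter machine that produces the numerators and denominators of $\beta_1,\beta_2,\dots$ in turn, and call it the generator. The emitter works in epochs $l=1,2,\dots$. It holds a current fraction $\beta$ and the epoch $l_0$ in which $\beta$ was adopted, both initially $1$. In epoch $l$, it does the following.

1. It runs the generator for one step, unless the next fraction is already waiting. If a fraction is waiting and $l>l_0^2$, it adopts that fraction.
2. It computes $\lambda_l=\lceil\beta l\rceil$ and waits $\Theta(2^{\lambda_l})$ steps by repeated doubling.
3. It emits $2^l$ signals in $O(2^l)$ steps.

Every fraction is eventually adopted. The current numerator and denominator are at most $l$, since the generator has made at most $l$ steps. Thus $l\le\lambda_l\le l^2$, the bookkeeping takes time polynomial in $l$, and epoch $l$ takes $\Theta(2^{\lambda_l})$ steps.

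Let $\Lambda_l=\max_{l'\le l}\lambda_{l'}$. The ratio $\Lambda_l/l$ is at least the current fraction. If $\beta_i\le c$ for all large $i$, then $\Lambda_l\le cl+O(1)$. In epoch $l=l_0^2$, the fraction adopted in epoch $l_0$ is still current. There we have $\Lambda_l=\lambda_l$, because $\lambda_{l'}\le l_0^2\le\lambda_l$ for $l'<l_0$. These three facts show that $\Lambda_l/l$ and $\beta_i$ have the same upper and lower limits.

Each signal of epoch $l$ is emitted after $\Omega(2^{\Lambda_l})$ and within $O(l2^{\Lambda_l})$ steps. Let $U_l$ be the value of $U$ at the last signal of epoch $l$. Then
$$\log_2U_l=l+\Lambda_l+O(\log l),\qquad g(h)=\Theta(2^l)\ \text{ for }U_l\le h\le U_{l+1}.$$
At $h=U_l$, the ratio in the lemma is $l/(l+\Lambda_l)+o(1)$. On $[U_l,U_{l+1}]$, it lies between its values at the endpoints, up to $o(1)$. The claim follows. ∎

**Theorem 2.** For a real number $\alpha$, the following three conditions are equivalent.

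1. $\alpha=\deg N$ for some SDES and complete cBA.
2. $\alpha=\deg N^*$ for some winning pair.
3. Either $\alpha\in\{0,1\}$, or $\alpha\ge2$ and $\alpha$ is the upper limit of a computable sequence of rationals.

For every such $\alpha\geq2$, there is a complete cBA for $\mathbf{GF}r$ that gives $\deg N=\deg N^*=\deg M=\alpha$ with the SDES $D_0$. If $\alpha\ge2$ is the limit of a computable sequence of rationals, the cBA can be chosen so that all three sizes are $K^{\alpha+o(1)}$.

*Proof.* The functions $N$ and $N^*$ are computable by graph search and by solving a finite safety game. So their exponents are upper limits of computable rational sequences. With Theorem 1, this shows that each of 1) and 2) implies 3).

For the converse, we use $D_0$. The one-state automaton with no accepting state, looping on every letter, gives exponent $0$. Add an accepting state that is entered and kept on letters without $r$. This is the two-state cBA for $\mathbf{GF}r$, and it gives $N=N^*=\Theta(K)$.

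Now let $\alpha=\limsup a_i\ge2$ for a computable rational sequence $(a_i)$. Put $\alpha_i=\max(a_i,2)+1/i$. This sequence is bounded and has upper limit $\alpha$, and it converges if $(a_i)$ does. Choose an integer $\theta\ge2\sup_i(\alpha_i-2)$ and put
$$\beta_i=\frac{\theta}{\alpha_i-2}-1\ge1.$$
Take the emitter of Lemma 8 and apply Proposition 1 with $m=\theta\mu$. For each $f\in\{N,N^*,M\}$ and $h=K^{1/\mu}$,
$$\frac{\log f(K)}{\log K}=2+\theta\,\frac{\log(1+g(h))}{\log h}+o(1).$$
These values of $h$ include all large integers, and $g(h)=g(\lfloor h\rfloor)$. Hence the right side has the same upper and lower limits as $2+\theta/(1+\beta_i)=\alpha_i$. ∎

**Remark 1.** Theorem 2 covers every computable real $\alpha\ge2$, such as $\pi$. It also covers the uncomputable number $2+\sum_{i\in\mathcal H}4^{-i}$, where $\mathcal H\subseteq\mathbb N$ is the halting set. Since $M$ has the same growth, these exponents cannot be removed by implementing the same closed-loop behavior with fewer states.

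### B. Decidability

We use the following result of Almagor, Arbel, and Sheinvald [10]. Consider a finite automaton with a set of initial states and integer transition weights, in which the weight of a word is the least weight of a run on it. It is decidable whether some deterministic automaton of this kind computes the same function.

**Lemma 9.** It is decidable whether a given ray $(G,d)$ with $d\neq0$ has a finite orbit.

*Proof.* The orbit is finite if and only if both of the following are bounded over all words $w$ with $d_w\ne0$:

- (i) the values $G_w(x)$ with $d_w(x)=0$;
- (ii) the differences $G_w(x)/d_w(x)-G_w(y)/d_w(y)$ with $d_w(x),d_w(y)>0$.

Indeed, these numbers depend only on the equivalence class. Conversely, if they are bounded, subtracting the largest possible integer multiple of $d_w$ from $G_w$ gives a bounded representative.

Form a graph whose vertices are the pairs $(d_w,x)$ with $d_w\ne0$ and $x\in\operatorname{supp}G_w$. There is a $\sigma$-edge from $(d_w,x)$ to $(d_{w\sigma},x')$ if $x'\in\delta(x,\sigma)$ and $d_{w\sigma}(x')=d_w(x)$. The graph is finite and computable, because $d_{w\sigma}$ depends only on $d_w$ and $\sigma$.

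Call the vertices $(d,x)$ initial. Every vertex is reachable from an initial one. Up to an error of $\max G$, the value $G_w(x)$ is the largest number of accepting visits on a $w$-labeled path from an initial vertex to $(d_w,x)$. Slopes are constant along paths. Thus (i) is bounded if and only if no cycle of slope $0$ passes through an accepting state, which is decidable.

For (ii), keep only the vertices of positive slope. Let $p$ be the product of the positive values of $d$. Give an edge into $(d',x')$ the integer weight $-p\,[x'\in Acc]/d'(x')$. For each $x$, add a new letter $\#_x$ that leads with weight $0$ from the vertices $(\cdot,x)$ to a new state without outgoing edges. Let $\mathrm{wt}$ be the function computed by this weighted automaton. Then (ii) is bounded if and only if $\mathrm{wt}(w\#_x)-\mathrm{wt}(w)$ is bounded over all $w$ and $x$ for which $\mathrm{wt}(w\#_x)$ is finite.

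If the automaton is determinizable, these differences are transition weights of a deterministic automaton, so they are bounded. Conversely, suppose that they are bounded. Then the vectors of least run weights, normalized to have minimum $0$, are finitely many. They form the states of an equivalent deterministic automaton by the weighted subset construction [17]. So [10] decides (ii). ∎

**Theorem 3.** The following statements hold.

1. Given an SDES and a complete cBA, one can decide whether $N$ is $\Theta(1)$, $\Theta(K)$, or $\Omega(K^2)$. The same holds for $N^*$ when the pair is winning.
2. Fix an integer $\theta\ge3$. No algorithm distinguishes the complete cBAs for $\mathbf{GF}r$ for which, with the SDES $D_0$, the sizes $N,N^*,M$ are all $\Theta(K^2)$ from those for which they are all $\Theta(K^\theta)$.

*Proof.* Statement 1) follows from Theorem 1 and Lemmas 1, 4, and 9.

For 2), halting of a two-counter machine started with zero counters is undecidable [16]. Let an emitter simulate the machine silently and, if it halts, emit at every later step. If the machine does not halt, then $g=0$. If it halts, then $U(k)=\Theta(k^2)$ and $g(h)=\Theta(\sqrt h)$. Proposition 1 with $m=2\mu(\theta-2)$ gives the two growth rates. ∎

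Since $\theta$ is arbitrary, no algorithm approximates the growth exponent within any constant factor.

## VII. Example

We apply Proposition 1 to two explicit emitters. In both cases, the SDES is $D_0$ and the specification is $\mathbf{GF}r$.

### An irrational exponent

Let the emitter work in epochs $l=1,2,\dots$. In epoch $l$, it computes the least integer $\lambda_l\geq 0$ with $\lambda_l^2\ge2l^2$, waits $\Theta(2^{\lambda_l})$ steps, and emits $2^l$ signals. Since $\lambda_l=\sqrt2\,l+O(1)$,
$$\tau_k=\Theta(k^{\sqrt2}),\qquad U(k)=\Theta(k^{1+\sqrt2}),\qquad g(h)=\Theta(h^{\sqrt2-1}).$$
With $m=\mu$, all of $N$, $N^*$, and $M$ are
$$\Theta\bigl(K^{1+\sqrt2}\bigr).$$
Thus the smallest implementation of the maximally permissive supervisor has $\Theta(K^{1+\sqrt2})$ states. The two-state cBA for the same formula and the same system gives $\Theta(K)$.

### Growth just above quadratic

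Let the emitter double a counter, starting from $1$, between consecutive signals. Then $\tau_k=\Theta(2^k)$ and $g(h)=\Theta(\log h)$. With $m=1$, all three sizes are $\Theta(K^2\log K)$. In contrast, Theorem 1 excludes $\Theta(K\log K)$ and $\Theta(K^2/\log K)$ for $N$ and $N^*$.

## VIII. Conclusion

This paper determined the growth exponents, with respect to the bound $K$, of the reachable product in bounded synthesis and, for winning pairs, of the reachable set under the maximally permissive supervisor. Below quadratic growth, only bounded and linear growth occur, and both can be recognized by an algorithm. From exponent $2$ on, the only restriction is that the exponent be the upper limit of a computable rational sequence, and it cannot be computed from the system and the automaton.

For the minimized size $M$, we proved that all these exponents $\alpha\ge 2$ occur, but we did not prove the gap between linear and quadratic growth. That question remains open, as do the exact complexity of recognizing linear growth and the set of exponents produced by standard translations from LTL.
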